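# A sharp criterion for root-n consistency of the sample average approximation method in risk averse stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In risk neutral stochastic programming, a finite uniform entropy integral makes the Sample Average Approximation $\sqrt n$-consistent, without any continuity of the goal function. We determine exactly which law-invariant convex risk measures with the Lebesgue property preserve this conclusion for bounded goal functions. The criterion is the finiteness of an explicit index $\Lambda$, computed from the influence functions of the risk measure. For a program with entropy integral $J$ the error is at most a universal multiple of $\Lambda J/\sqrt n$, with subgaussian tails, at every sample size. In the worst case no decision rule improves on this by more than a universal factor. If the index is infinite, then $\sqrt n$-consistency fails for one fixed program. Mean upper semideviations of order $p$ meet the criterion if and only if $p<2$, and for $p\ge2$ their exact worst case rate is $(\ln n/n)^{1/p}$. We also evaluate the index for the Average Value at Risk and for all continuous concave distortions. It turns out that Lipschitz continuity on $L^2$ is not sufficient. The main tool is a sharp contraction inequality for convex functions with unbounded slopes.

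**Keywords:** Risk averse stochastic program, Sample Average Approximation, convex risk measures, influence functions, uniform entropy, contraction inequality, minimax lower bounds.

## 1 Introduction

We study the risk averse stochastic program
$$v:=\inf_{\theta\in\Theta}\rho\big(G(\theta,Z)\big)=\inf_{\theta\in\Theta}\mathcal R(F_\theta).\tag{1.1}$$
Here $\Theta$ is a compact subset of a Euclidean space, $Z$ is a random vector, and $F_\theta$ is the law of the cost $G(\theta,Z)$. The convex risk measure $\rho$ is law-invariant, so it induces a functional $\mathcal R$ on laws. Given independent copies $Z_1,Z_2,\dots$ of $Z$, let $\hat F_{n,\theta}$ be the empirical law of $G(\theta,Z_1),\dots,G(\theta,Z_n)$. The *Sample Average Approximation* (SAA, see [19]) replaces (1.1) with
$$\hat v_n:=\inf_{\theta\in\Theta}\mathcal R(\hat F_{n,\theta}).\tag{1.2}$$

If $\rho$ is the expectation, the error $\hat v_n-v$ is at most of order $J/\sqrt n$, where $J$ is the uniform entropy integral of the class $\{G(\theta,\cdot)\mid\theta\in\Theta\}$. Krätschmer [12] proposed finiteness of $J$ as the basic hypothesis for risk averse programs as well. Its attraction is that it admits discontinuous goal functions, such as those of two stage mixed-integer programs. He derived deviation bounds for mean upper semideviations and for divergence risk measures, and he continued with limit theorems in [13]. Each family is treated through its own representation. It was left open which risk measures the hypothesis can handle, and how much risk aversion costs.

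Other contributions also restrict the risk measure or the goal function.

- Limit theorems are available for a single cost variable [5], and for special risk measures when $G$ is Lipschitz continuous in $\theta$ [7, 11]. For a single cost variable, Li [17] bounds the sample complexity under divergence balls from both sides.
- Bartl and Tangpi [4] allow general risk measures but linear goal functions. They obtain the rate $n^{-1/(2q)}$ if $\rho$ is finite on weak $L^q$.
- Duchi and Namkoong [8] find a change of rate at the moment order $2$ for Cressie–Read risk measures, using covering numbers in the supremum norm. Aigner-Horev, Rosenberg and Weiss [1] extend this to indicator losses from VC classes, up to logarithmic factors.
- The uniform bounds in [15, 16] rest on a Lipschitz constant of the disutility function, or on Hölder continuity of $\mathcal R$.

To our knowledge, no necessary and sufficient condition for the rate $n^{-1/2}$ under the entropy hypothesis has been available. We give one for bounded goal functions. We attach to $\rho$ an index $\Lambda\in[0,\infty]$ and prove that $\Lambda J/\sqrt n$ is both a nonasymptotic upper bound for the SAA and an asymptotic lower bound for every method, up to universal constants.

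Section 2 introduces the index and states the general results. Section 3 treats mean upper semideviations. There we improve the rate $n^{-1/(2p)}$ in the deviation bound of [12] to the optimal one, and we show that the tightness assertion made there fails for $p\ge2$. Section 4 deals with divergence and distortion risk measures. The proofs are in Section 5.

The new ingredient is a contraction inequality. Linearizing $\mathcal R$ composes the goal function with a convex function $\phi$, which depends on the decision and on the data and may be arbitrarily steep. The classical contraction principle [14, Theorem 4.12] charges its largest slope. Ours charges a mean square of its increments, with a logarithmic weight on those outcomes that are much rarer than slightly smaller ones. The lower bound shows that this weight is the correct one.

## 2 Error estimates under general convex risk measures

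The letters $C,c$ denote positive universal constants, which may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. The underlying probability space is complete and atomless.

Let $\rho:L^\infty\to\mathbb R$ be convex, nondecreasing and law-invariant, with $\rho(X+x)=\rho(X)+x$ for constants $x$. Without loss of generality $\rho(0)=0$. We always assume the *Lebesgue property*:

**(R)** $\rho(X_k)\to\rho(X)$ whenever $(X_k)$ is uniformly bounded and $X_k\to X$ in probability.

Equivalently, $\mathcal R$ is weakly continuous on the laws carried by any fixed compact interval. All risk measures considered in [12] have this property. It excludes functionals like the essential supremum, for which the SAA can be inconsistent.

On the goal function we impose the following conditions. The last one is the separability condition (A 3') of [12], and it is automatic if $\Theta$ is countable.

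**(A 1)** Every $G(\theta,\cdot)$ is a Borel function.

**(A 2)** The values of $G$ lie in an interval of length $b>0$.

**(A 3)** There are a countable set $\overline\Theta\subseteq\Theta$ and $(\mathbb P^Z)^n$-null sets $N_n$ such that, for all $n$, $\theta\in\Theta$ and $(z_1,\dots,z_n)\notin N_n$,
$$\inf_{\vartheta\in\overline\Theta}\Big\{\mathbb E|G(\vartheta,Z)-G(\theta,Z)|+\max_{i\le n}|G(\vartheta,z_i)-G(\theta,z_i)|\Big\}=0.$$

Let $\mathbb F^\Theta:=\{G(\theta,\cdot)\mid\theta\in\Theta\}$, and let $N(\varepsilon,\mathbb F^\Theta,L^2(Q))$ be its covering numbers. Put
$$J_b(G):=\int_0^b\sup_Q\sqrt{\ln\big(2N(\varepsilon,\mathbb F^\Theta,L^2(Q))\big)}\,d\varepsilon,\tag{2.1}$$
where $Q$ runs through the finitely supported probability measures. We call the program *$b$-admissible* if (A 1)–(A 3) hold and $J_b(G)<\infty$. We call it *admissible* if this is so for some $b$. Propositions 2.6 and 2.8 in [12] estimate the entropy integral for Hölder and piecewise Hölder goal functions. They apply here whenever the envelopes in them are bounded.

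We shall estimate
$$D_n:=\sup_{\theta\in\Theta}\big|\mathcal R(\hat F_{n,\theta})-\mathcal R(F_\theta)\big|.$$
By (A 3) and (R), replacing $\Theta$ with $\overline\Theta$ changes $D_n$ and $\hat v_n$ only on a null set, so both are random variables. Clearly $|\hat v_n-v|\le D_n$, and every solution $\hat\theta_n$ of (1.2) satisfies $\mathcal R(F_{\hat\theta_n})-v\le2D_n$.

To define the index, fix points $0\le t_0<\dots<t_N$ and regard $\mathcal R(\sum_ip_i\delta_{t_i})$ as a function on the probability simplex. We call $F=\sum_ip_i\delta_{t_i}$ *regular* if all $p_i$ are positive and this function is differentiable at $p$. The *influence function* $\phi_F$ of a regular law is given by
$$\phi_F(t_i):=\frac{d}{d\varepsilon}\mathcal R\big(F+\varepsilon(\delta_{t_i}-\delta_{t_0})\big)\Big|_{\varepsilon=0}.$$
We interpolate linearly, continue with the last slope to the right of $t_N$, and put $\phi_F:=0$ to the left of $t_0$. Let $\mathcal K$ be the set of convex nondecreasing real functions that vanish on $(-\infty,0]$.

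**Lemma 2.1** *On each simplex, $\mathcal R$ is locally Lipschitz continuous in the relative interior. In particular almost every law in the simplex is regular. Moreover, $\phi_F\in\mathcal K$ for every regular $F$.*

The proof is in Subsection 5.1. The convexity of $\phi_F$ is Machina's observation on local utility functions [18].

Now let $\phi\in\mathcal K$, with left derivative $\psi$, and let $Y\ge0$ have a finitely supported law $F$. For $w>0$ put
$$\beta(t):=\mathbb P(Y\ge t),\qquad U_w(t):=\phi(t)-\phi(t-w),\qquad \Gamma_w(t):=1+\ln\frac{\beta(t-w)}{\beta(t)},$$
the last one for atoms $t$ of $F$. Define
$$\Lambda(\phi,F):=\sup_{w>0}\ \frac1w\int_0^\infty\big\|U_w(Y)\,\mathbf 1\{\Gamma_w(Y)>s^2\}\big\|_2\,ds.\tag{2.2}$$
The *index* of $\rho$ and its largest asymptotic standard deviation are
$$\Lambda_b(\rho):=\sup_F\Lambda(\phi_F,F),\qquad \sigma_b(\rho):=\sup_F\sqrt{\operatorname{Var}\phi_F(Y)},\tag{2.3}$$
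where $F$ runs through the regular laws on $[0,b]$.

Taking $w=b$ in (2.2) shows $\sigma_b(\rho)\le b\Lambda_b(\rho)$. If $\rho$ is positively homogeneous, the index does not depend on $b$. Roughly speaking, $e^{\Gamma_w(t)}$ counts the disjoint events to which the costs at level $t$ could be moved by changing costs by at most $w$. An optimizer can search among these events for one that the sample underrepresents.

**Theorem 2.2** *Let the program be $b$-admissible, and let $\Lambda_b(\rho)<\infty$. Then for all $n\in\mathbb N$ and $t>0$*
$$\mathbb P\Big(D_n>C\,\frac{\Lambda_b(\rho)J_b(G)+\sigma_b(\rho)\sqrt t}{\sqrt n}\Big)\le e^{-t}.$$
*In particular $\mathbb E[D_n]\le C\Lambda_b(\rho)J_b(G)/\sqrt n$.*

This estimate is sharp for each individual risk measure, and no other method does better.

**Theorem 2.3** *Let $0<L<\Lambda_b(\rho)$ and $J\ge b$. There are a finite set $\Theta$, a goal function $G$ with values in $[0,b]$ and $J_b(G)\le CJ$, and a finitely supported law $P$ with the following properties.*

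1) *If $Z$ has law $P$, then $\liminf_n\sqrt n\,\mathbb E|\hat v_n-v|\ge cLJ$.*

2) *Every sequence of decision rules $\hat\theta_n=\hat\theta_n(Z_1,\dots,Z_n)\in\Theta$ satisfies*
$$\liminf_{n\to\infty}\ \sqrt n\,\sup_{\mathbb P^Z}\mathbb E\big[\mathcal R(F_{\hat\theta_n})-v\big]\ge cLJ,$$
*where the supremum is over the laws of $Z$ with the same support as $P$.*

The criterion announced in the title reads as follows.

**Theorem 2.4** *The following statements are equivalent.*

1) *The sequence $(\sqrt n(\hat v_n-v))_{n\in\mathbb N}$ is uniformly tight for every admissible program.*

2) *$\Lambda_b(\rho)<\infty$ for every $b>0$.*

*If 2) fails, there is an admissible program with countable $\Theta$ and with $Z$ uniform on $[0,1]$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n(v-\hat v_n)>T\big)\ge1/10\quad\text{for every }T>0.$$

Theorem 2.2 is proved in Subsection 5.3, and Theorems 2.3 and 2.4 in Subsection 5.4.

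**Remark 2.5** The factor $\sigma_b(\rho)$ in Theorem 2.2 is also of the right order. Indeed, for a single decision with regular cost law $F$, the error $\sqrt n(\hat v_n-v)$ is asymptotically normal with variance $\operatorname{Var}\phi_F(Y)$. In two respects our results are narrower than those of [12]: we do not treat unbounded goal functions, and we do not compute the universal constants.

Theorem 2.2 rests on the following contraction inequality, which is proved in Subsection 5.2. We write $\mu^f$ for the law of $f$ under $\mu$.

**Theorem 2.6** *Let $(S,\mu)$ be a finite probability space. Let $\mathbb X$ be a random linear functional on $L^2(\mu)$ such that $\mathbb P(|\mathbb X(u)|>t\|u\|_{L^2(\mu)})\le2e^{-t^2/2}$ for all $u$ and $t>0$. Let $\mathbb F\subseteq[0,1]^S$ have entropy integral $J$, defined as in (2.1) with $b=1$. Then*
$$\mathbb E\sup\big\{|\mathbb X(\phi\circ f)|\ :\ f\in\mathbb F,\ \phi\in\mathcal K,\ \Lambda(\phi,\mu^f)\le1\big\}\le CJ.$$

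In applications the simple bounds
$$\|\psi(Y)\|_2\le\Lambda(\phi,F)\le\int_0^\infty\sup\big\{\|\psi(Y)\mathbf 1_A\|_2:\mathbb P(A)\le e^{1-s^2}\big\}\,ds\tag{2.4}$$
are often enough. The first follows from $\Gamma_w\ge1$ by letting $w\to0$. The second follows from $U_w\le w\psi$ and $\mathbb P(\beta(Y)\le x)\le x$. They lead to a convenient sufficient condition.

**Proposition 2.7** *Let $1\le p<2$ and $K\ge1$. Suppose that $|\rho(X)-\rho(X')|\le K\|X-X'\|_p$ for all $X,X'$ with values in $[0,b]$. Then $\Lambda_b(\rho)\le CK/\sqrt{2-p}$. If $p=1$, then even $\Lambda_b(\rho)\le C\sqrt{K\ln(eK)}$.*

For the proof see Subsection 5.5.

## 3 Exact rates under mean upper semideviations

For $p\ge1$ and $0<a\le1$ let
$$\rho_{p,a}(X):=\mathbb E[X]+a\,\|(X-\mathbb E[X])^+\|_p.$$
This is a positively homogeneous risk measure satisfying (R), so it suffices to consider $b=1$.

**Theorem 3.1** *Let the program be $1$-admissible, and let $J:=J_1(G)$.*

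1) *If $p<2$, then $\Lambda_1(\rho_{p,a})\asymp1+a/\sqrt{2-p}$. Hence*
$$\mathbb E[D_n]\le C\Big(1+\frac a{\sqrt{2-p}}\Big)\frac J{\sqrt n}.$$

2) *If $p\ge2$, then $\Lambda_1(\rho_{p,a})=\infty$, and for $n\ge J^2$*
$$\mathbb E[D_n]\le\frac{CJ}{\sqrt n}+Ca\Big(\frac{J^2}n\ln\frac{en}{J^2}\Big)^{1/p}.$$

The proof is in Subsection 5.5. The next example shows that the rate in 2) is exact.

**Example 3.2** Let $Z$ be uniform on $[0,1]$. Let $(I_\theta)$ enumerate the dyadic subintervals of $[0,1]$, indexed by a countable compact set $\Theta\subseteq\mathbb R$. Put
$$G(\theta,z):=\mathbf 1_{I_\theta}(z)-\rho_{p,a}\big(\mathbf 1_{I_\theta}(Z)\big).$$
Intervals form a VC class, so the program is admissible, and $v=0$.

Consider the dyadic intervals of length $u\in(\frac{\ln n}{4n},\frac{\ln n}{2n}]$. The expected number of those without a sample point is $(1-u)^n/u$, which tends to infinity. The corresponding events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one. In that case
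$$\hat v_n\le-u-a(1-u)u^{1/p}\le-\frac a8\Big(\frac{\ln n}n\Big)^{1/p}.$$

**Remark 3.3** The deviation bound in [12, Theorem 3.5, 1)] applies to deviations of order at least $n^{-1/(2p)}$. Part 2) of that theorem asserts uniform tightness of $\sqrt n(\hat v_n-v)$ for all $p\ge1$. Example 3.2 satisfies its hypotheses, so the assertion fails for $p\ge2$. For bounded goal functions and $p<2$ it is confirmed by Theorem 3.1.

## 4 Error estimates under divergence and distortion risk measures

A divergence risk measure has the form
$$\rho^\Phi(X)=\inf_{x\in\mathbb R}\mathbb E\big[\Phi^*(X+x)-x\big],$$
up to an additive normalization. Here $\Phi^*$ is finite, convex and nondecreasing, and $\Phi^*(x)-x\to\infty$ as $|x|\to\infty$ (see [12, Section 4]). The choice $\Phi^*(x)=x^+/(1-\alpha)$ gives the Average Value at Risk $\mathrm{AVaR}_\alpha$.

**Corollary 4.1** *Let $x_1$ minimize $\Phi^*(x)-x$, and let $K$ be the right derivative of $\Phi^*$ at $b+x_1$. Then $\Lambda_b(\rho^\Phi)\le C\sqrt{K\ln(eK)}$. Moreover, for $0<\alpha<1$,*
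$$\Lambda_b(\mathrm{AVaR}_\alpha)\asymp\sqrt{\frac1{1-\alpha}\ln\frac e{1-\alpha}}.$$

By comparison, the bounds of [12, Theorem 4.6] and [15] grow at least like $1/(1-\alpha)$ for the Average Value at Risk.

Next let $g:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. The distortion risk measure $\rho_g$ is determined by $\rho_g(X)=\int_0^\infty g(\mathbb P(X>t))\,dt$ for $X\ge0$.

A *ladder* is a finite sequence $1=u_0>u_1>\dots>u_N>0$ such that $u_i\le u_{i-1}/2$ and $g$ is differentiable at $u_i$ for $i\ge1$. Put
$$\kappa(g):=\sup_{\text{ladders}}\int_0^\infty\Big(\sum_{i:\ \ln(u_{i-1}/u_i)>s^2}u_i\,g'(u_i)^2\Big)^{1/2}ds.\tag{4.1}$$

**Theorem 4.2** *$\Lambda_b(\rho_g)\asymp\kappa(g)$ for every $b>0$.*

Both results are proved in Subsection 5.5.

**Example 4.3** Let $\gamma>0$, $L(u):=3+\ln(1/u)$ and $A(x):=x^{-1}(\ln x)^{-2\gamma}$. Suppose that $ug'(u)^2$ lies between two positive multiples of $A(L(u))$. Then $g'\in L^2$ if and only if $\gamma>1/2$. We claim that $\kappa(g)<\infty$ if and only if $\gamma>1$.

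A ladder with $\ln(1/u_i)$ close to $2^i$ bounds $\kappa(g)$ from below by a multiple of $\sum_{i\le N}i^{-\gamma}$. This settles the case $\gamma\le1$.

Now let $\gamma>1$ and take any ladder. Put $\Delta_i:=\ln(u_{i-1}/u_i)$, and let $V_l$ be the sum of $\Delta_iA(L(u_i))$ over those $i$ with $2^l\le\Delta_i<2^{l+1}$. The integral in (4.1) is at most a multiple of $\sum_{l\ge-1}\sqrt{V_l}$. The intervals $[L(u_i)-\Delta_i/2,L(u_i)]$ are disjoint and $A$ decreases, so
$$\sum_{l\ge m}V_l\le2\int_{3\vee2^{m-1}}^\infty A(x)\,dx=O(m^{1-2\gamma}).$$
By the Cauchy–Schwarz inequality, $\sum_{m\le l<2m}\sqrt{V_l}=O(m^{1-\gamma})$. This is summable over $m=1,2,4,\dots$, which proves the claim.

Thus for $1/2<\gamma\le1$ the risk measure $\rho_g$ is Lipschitz continuous on $L^2$, and yet the SAA fails to be $\sqrt n$-consistent for some admissible program.

## 5 Proofs

### 5.1 Proof of Lemma 2.1

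We use two standard facts [10, Sections 4.5 and 4.6]. First, $\rho$ is nondecreasing in the increasing convex order. Second, it has a Kusuoka representation
$$\rho(X)=\sup_g\Big\{\int_0^\infty g(\mathbb P(X>t))\,dt-\pi(g)\Big\}\qquad(X\ge0),$$
with a penalty $\pi$ and concave nondecreasing functions $g$ satisfying $g(0)=0$ and $g(1)=1$.

Each such $g$ satisfies $|g(x)-g(y)|\le|x-y|/(x\vee y)$. This gives local Lipschitz continuity, and Rademacher's theorem gives differentiability almost everywhere. Moving mass to a larger atom does not decrease $\mathcal R$. Neither does a mean preserving spread from an atom to its two neighbours. Hence $\phi_F$ is nondecreasing and convex. $\square$

We record a mean value formula. Let $F_0,F_1$ have the same finite support, and put $F_s:=(1-s)F_0+sF_1$. Consider small signed measures $\chi$ of total mass zero on this support. By Fubini's theorem, for almost every such $\chi$ the law $F_s+\chi$ is regular for almost all $s$. For these $\chi$,
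$$\mathcal R(F_1+\chi)-\mathcal R(F_0+\chi)=\int_0^1\Big(\int\phi_{F_s+\chi}\,d(F_1-F_0)\Big)ds.\tag{5.1}$$

### 5.2 Proof of Theorem 2.6

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. Put $\eta:=2^{-7}$, and $w_j:=2^{-j}$ for $j\ge0$. Define
$$H_j^0:=2\sup_Q\ln\big(2N(2^{-13}w_j,\mathbb F,L^2(Q))\big),\qquad\sqrt{H_j}:=\sum_{i\ge j}4^{j-i}\sqrt{H_i^0}.$$
Then
$$H_j\ge1,\qquad H_{j+1}\le16H_j,\qquad\sum_jw_j\sqrt{H_j}\le CJ.\tag{5.2}$$
For every probability measure $Q$ on $S$, the class $\mathbb F$ splits into at most $e^{H_j}$ *cells* of $L^1(Q)$-diameter at most $2^{-12}w_j$.

The first lemma adapts Dudley's random extraction argument [9] to measures that depend on the function.

**Lemma 5.1** *Let $T\subseteq\mathbb F$ be finite and nonempty, and let $j\ge0$. For $f\in T$ let $Q_f$ be a measure on $S$ of mass at most one. Suppose that $Q_f\le\nu$ for all $f\in T$, where $\nu$ is a finite nonzero measure. Then there is $T'\subseteq T$ with $|T'|\ge(2+\nu(S))^{-CH_j}|T|$ such that*
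$$Q_f\big(|f-f'|>w_j/4\big)\le\eta\quad\text{for all }f,f'\in T'.$$

**Proof** Let $R:=\nu/\nu(S)$. After adding a multiple of $R$, each $Q_f$ is a probability measure with $Q_f\le(1+\nu(S))R$. Put $\ell_{f,f'}:=1\wedge(4|f-f'|/w_j)$. For $\mathbf x\in S^N$ let $Q_{\mathbf x}$ be its empirical measure.

Fix $f$ and draw $\mathbf x$ from $Q_f^N$. As $f'$ varies in a cell belonging to $Q_{\mathbf x}$, the function $\ell_{f,f'}$ varies by at most $\eta/8$ in $L^1(Q_{\mathbf x})$. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore give
$$\mathbb E\max_{f'\in T}\big|(Q_f-Q_{\mathbf x})\ell_{f,f'}\big|\le2\Big(\frac\eta8+\sqrt{\frac{2(H_j+\ln2)}N}\Big)\le\frac{3\eta}8$$
for $N=\lceil CH_j\rceil$. Call $\mathbf x$ good for $f$ if the maximum is at most $3\eta/4$. The good tuples have $Q_f^N$-measure at least $1/2$, and hence $R^N$-measure at least $\frac12(1+\nu(S))^{-N}$.

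By averaging, some $\mathbf x$ is good for at least this fraction of $T$. At least a fraction $e^{-H_j}$ of these functions lie in one cell belonging to $Q_{\mathbf x}$. Let them form $T'$. For $f,f'\in T'$ we get $Q_f\ell_{f,f'}\le\eta/8+3\eta/4\le\eta$. $\square$

A *pair* will mean $(f,\phi)\in\mathbb F\times\mathcal K$ with $\Lambda(\phi,\mu^f)\le1$. The symbols $\psi,\beta,U_w,\Gamma_w$ refer to $\phi$ and $\mu^f$. By (2.4), $\|\phi(f)\|\le\|\psi(f)\|\le1$.

**Sizes.** For integers $j,l\ge0$ let
$$C_{j,l}:=\{x\in S:2^l\le\Gamma_{w_j}(f(x))<2^{l+1}\}.$$
Let $s_{j,l}$ be the smallest positive integer multiple of $2^{-l}w_j$ that is at least $\|U_{w_j}(f)\mathbf 1_{C_{j,l}}\|$. Split the integral in (2.2) over the intervals $(2^{(l-1)/2},2^{l/2})$. This shows
$$2^{-l}w_j\le s_{j,l}\le w_j,\qquad\sum_l2^{l/2}s_{j,l}\le8w_j.\tag{5.3}$$
For $\lambda\ge0$ put
$$y_{j,l}:=\frac{\lambda s_{j,l}}{\sqrt{2^lH_j}},\qquad\tau_{j,l}:=s_{j,l}^2\,(1\vee y_{j,l})^{-3/2},\qquad\mathcal E(\lambda):=\sum_{j,l}\tau_{j,l}.$$
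The function $\mathcal E$ is continuous and nonincreasing. By (5.2) and (5.3),
$$\int_0^\infty\mathcal E(\lambda)\,d\lambda=3\sum_{j,l}s_{j,l}\sqrt{2^lH_j}\le CJ.$$
For $k\ge-1$ let $\lambda_k$ be the smallest $\lambda\ge0$ with $\mathcal E(\lambda)\le2^{-14}4^{-k}$. Then
$$\sum_k4^{-k}\lambda_k=\int_0^\infty\sum_k4^{-k}\mathbf 1\{4^{-k}<2^{14}\mathcal E(\lambda)\}\,d\lambda\le CJ.\tag{5.4}$$

**Types.** Let $\bar\psi(t)$ be the $\mu$-average of $\psi(f)$ over $\{f\ge t\}$, continued as a constant beyond the largest atom of $\mu^f$. It is nondecreasing, and $\bar\psi\le1$ on $(-\infty,0]$. Hardy's inequality gives $\|\bar\psi(f)\|\le2$. Since $\beta\bar\psi$ is nonincreasing,
$$\psi(f)\le\bar\psi(f)\le e^{\Gamma_w(f)}\,\bar\psi(f-w).\tag{5.5}$$

Fix $m\ge11$, and put $h:=2^{-m}$ and $M:=\exp(h^{-2})$. We round a nondecreasing function $\zeta\ge0$ as follows. For $t\in(ih,(i+1)h]$ with $0\le i<2^m$, let $[\zeta](t)$ be the largest element of $\{0,h,h(1+h),h(1+h)^2,\dots\}$ not exceeding $\zeta(ih)\wedge M$. For $t\le0$ let $[\zeta](t):=0$. Then $[\zeta]$ is nondecreasing, $[\zeta]\le\zeta\wedge M$, and
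$$\zeta(t-h)\wedge M\le(1+h)[\zeta](t)+h\qquad(0<t\le1).\tag{5.6}$$

The *$m$-type* of a pair consists of $[\psi]$, $[\bar\psi]$ and the numbers $s_{j,l}$ with $j<m$ and $l<2m$. We call these indices $(j,l)$ *recorded*. A rounded function has at most $Ch^{-3}$ possible values on each interval, and $s_{j,l}$ has at most $2^l$ possible values. Hence there are at most $\exp(Cm2^m)$ types.

The type determines the following functions on $(-\infty,1]$:
$$\psi^*:=[\psi],\qquad\phi^*(t):=\int_0^t\psi^*(s)\,ds,\qquad U_j^*(t):=\phi^*(t)-\phi^*(t-w_j),\qquad r:=2[\bar\psi]+1.$$
The function $\phi^*$ is convex. For every pair of this type we have $U_j^*\le U_{w_j}$ and
$$\|\psi^*(f)\|\le1,\qquad\|r(f)\|\le5,\qquad\|\phi(f)-\phi^*(f)\|\le4h.\tag{5.7}$$
Only the last inequality needs an argument. If $\psi(t)\le M$, integrating (5.6) gives $\phi(t-h)\le(1+h)\phi^*(t)+h$. Therefore $0\le\phi(t)-\phi^*(t)\le h(\psi(t)+\phi(t)+1)$, and these points contribute at most $3h$. If $\psi(t)>M$ at an atom $t$, then $\beta(t)\le M^{-2}$, so $\Gamma_1(t)>h^{-2}$. By (2.2) with $w=1$, these points contribute at most $h$.

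The main step is a local packing estimate within one type.

**Lemma 5.2** *Fix an $m$-type and $-1\le k\le m-11$, and put $\varepsilon:=2^{-k}$. Let $\lambda$ be the number $\lambda_k$ of any one pair of this type. Let $f_0$ and the elements of a finite set $T$ be first components of pairs of this type. Suppose that the functions $u_f:=\phi^*(f)-\phi^*(f_0)$ satisfy*
$$\|u_f\|\le\varepsilon\quad(f\in T),\qquad\|u_f-u_{f'}\|>\varepsilon/2\quad(f\ne f'\in T).$$
*Then $|T|\le\exp(C\varepsilon^2\lambda^2)$.*

**Proof** We shall thin out $T$ by repeated use of Lemma 5.1 until only one element can be left. The lemma has to be applied to pieces of the measures $u_f^2\mu$, which depend on $f$. To dominate them by a common measure of small mass, we locate the functions $f$ scale by scale, from coarse to fine.

*Step 1: notation.* For recorded indices, the numbers $s_{j,l},y_{j,l},\tau_{j,l}$ at the given $\lambda$ are the same for all pairs of the type. Call $(j,l)$ *active* if it is recorded and $y_{j,l}>1$.

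For each $f\in T$ fix a pair of the given type with first component $f$. For its unrecorded indices we redefine $\tau_{j,l}:=s_{j,l}^2$. By (5.3), these terms add up to at most $2^84^{-m}\le2^{-14}\varepsilon^2$. Thus for every $f\in T$
$$\sum_{j,l}\tau_{j,l}\le2^{-13}\varepsilon^2,\qquad\tau_{j,l}=s_{j,l}^2\ \text{ if }(j,l)\text{ is inactive}.\tag{5.8}$$

Write $u=u_f$. If $u(x)\ne0$, let $j(x)$ be the largest $j$ with
$$U_j^*\big(f(x)\vee f_0(x)\big)>|u(x)|/4.$$
It exists because $U_0^*=\phi^*$ on $[0,1]$ and $U_j^*\downarrow0$. We claim that at such a point
$$|f-f'|\le w_{j(x)}/4\ \text{ and }\ |u_{f'}|\le|u|\quad\Longrightarrow\quad|u-u_{f'}|\le|u|/4.\tag{5.9}$$
Let $j=j(x)$. If $u>0$, then $\phi^*(f')\ge\phi^*(f)-U_{j+1}^*(f)$, and so $u_{f'}\ge3u/4$. If $u<0$, then $U_{j+1}^*(f_0)\le|u|/4$ forces $f+w_{j+1}<f_0$. Convexity then gives $\phi^*(f')-\phi^*(f)\le U_{j+1}^*(f_0)$, and so $u_{f'}\le3u/4$. In both cases (5.9) follows.

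*Step 2: thinning.* We construct sets $S=S_0\supseteq S_1\supseteq\cdots$, which depend on the surviving function $f$, and finite sets $\mathcal Z_j$ of *centres*, which do not. We start with $\mathcal Z_0:=\{f_0\}$. For $j\ge1$ we shall have
$$\text{for each }x\in S_j\text{ there is }f_*\in\mathcal Z_j\text{ with }|f(x)-f_*(x)|\le w_j/2.\tag{5.10}$$
For $j=0,\dots,m-1$ in turn, and for every active $(j,l)$, we perform two operations. In their description $\tau:=\tau_{j,l}$.

(a) Start with $W:=S_j\cap C_{j,l}$, and repeat the following $\lceil\log_2(s_{j,l}^2/\tau)\rceil$ times. Apply Lemma 5.1 at scale $j$ to the survivors, with
$$Q_f:=\frac{U_j^*(f)^2\mathbf 1_W\,\mu}{\|U_j^*(f)\mathbf 1_W\|^2\vee\tau}.$$
Put one survivor $f_*$ into $\mathcal Z_{j+1}$. For each survivor $f$, move the points with $|f-f_*|\le w_j/4$ from $W$ into $S_{j+1}$.

(b) Let $E_{j,l}$ consist of the points $x\in S_j\cap C_{j,l}$ with $u(x)>0$ and $j(x)=j$. If $l=0$, add all points with $u(x)<0$ and $j(x)=j$. Apply Lemma 5.1 at scale $j$ once, with
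$$Q_f:=\frac{u^2\mathbf 1_{E_{j,l}}\,\mu}{\|u\mathbf 1_{E_{j,l}}\|^2\vee\tau}.$$

The set $S_{j+1}$ consists only of the points moved in (a), so (5.10) holds. For $j\ge m$ we put $S_{j+1}:=\emptyset$.

In (a), the quantity $\|U_j^*(f)\mathbf 1_W\|^2$ starts at a value at most $s_{j,l}^2$. Each round replaces a value $z$ with one that is at most $\eta(z\vee\tau)$, so the final value is at most $\tau$. Using (5.8) for the inactive indices, we obtain
$$\|U_j^*(f)\mathbf 1_{S_j\setminus S_{j+1}}\|^2\le\sum_l\tau_{j,l}\qquad(j\ge0).\tag{5.11}$$

*Step 3: the cost of thinning.* Fix an active $(j,l)$ and put $y:=y_{j,l}$. Let $x\in S_j\cap C_{j,l}$.

If $j\ge1$, take $f_*$ as in (5.10). Since $h\le w_j/2$, we have $f(x)-w_j\le f_*(x)-h$. Then (5.5) and (5.6) give
$$\psi^*(f(x))\le\exp(2^{l+1})\;r(f_*(x)).$$
If $j=0$, the same holds with $f_*=f_0$, because $\bar\psi(f-1)\le1\le r$.

Furthermore $U_j^*\le w_j\psi^*$, and $u^2\le16U_j^*(f\vee f_0)^2$ on $E_{j,l}$. Hence all measures used in (a) and (b) are dominated by
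$$\nu:=16\,\tau_{j,l}^{-1}\,w_j^2\exp(2^{l+2})\Big(\psi^*(f_0)^2+\sum_{f_*\in\mathcal Z_j}r(f_*)^2\Big)\mu.$$
By (5.3), $w_j^2/\tau_{j,l}\le4^ly^{3/2}$. For $j\ge1$, (5.2) and (5.3) yield
$$|\mathcal Z_j|\le3\sum_{l'<2m}y_{j-1,l'}\le\frac{C\lambda w_{j-1}}{\sqrt{H_{j-1}}}\le\frac{C\lambda w_j}{\sqrt{H_j}}\le C\,2^{3l/2}y.$$
With (5.7) it follows that $\ln(2+\nu(S))\le C(2^l+\ln y)$.

The index $(j,l)$ causes at most $C(1+\ln y)$ applications of Lemma 5.1. It therefore lowers the logarithm of the number of survivors by at most
$$CH_j2^l(1+\ln y)^2\le CH_j2^ly^{1/2}=C\lambda^2\tau_{j,l}.$$
By (5.8), the total loss is at most $C\lambda^2\varepsilon^2$.

*Step 4: only one function survives.* Let $f,f'$ both survive, and put
$$B:=\{x:u(x)\ne0,\ |f(x)-f'(x)|>w_{j(x)}/4\}.$$
We split $\|u\mathbf 1_B\|^2$ into three parts.

- If $u(x)>0$ and $x\notin S_{j(x)+1}$, then $x\in S_i\setminus S_{i+1}$ for some $i\le j(x)$, and $u^2\le16U_i^*(f)^2$ at $x$. By (5.11), these points contribute at most $16\sum\tau_{j,l}$.
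- If $u(x)<0$ and $(j(x),0)$ is inactive, then $u^2\le16w_{j(x)}^2\psi^*(f_0)^2$ at $x$, and $w_{j(x)}^2=\tau_{j(x),0}$. These points also contribute at most $16\sum\tau_{j,l}$.
- Every other point of $B$ lies in one of the disjoint sets $E_{j,l}$ with active index. By (b), these points contribute at most $\eta(\varepsilon^2+\sum\tau_{j,l})$.

So (5.8) gives $\|u\mathbf 1_B\|^2\le2^{-6}\varepsilon^2$. The same bound holds for $u_{f'}$ and the set $B'$ obtained by exchanging $f$ and $f'$. At each point, apply (5.9) to whichever of $u_f,u_{f'}$ has the larger modulus. This yields
$$\|u_f-u_{f'}\|^2\le\frac{\|u_f\|^2+\|u_{f'}\|^2}{16}+4\|u_f\mathbf 1_B\|^2+4\|u_{f'}\mathbf 1_{B'}\|^2\le\frac{\varepsilon^2}4.$$
Hence $f=f'$, and Step 3 completes the proof. $\square$

We finish by chaining with a weighted union bound, in the spirit of [3].

**Proof of Theorem 2.6** For each $m\ge11$ and each $m$-type, choose a smallest $2^{10-m}$-net $\mathcal N$ of the functions $\phi^*(f)$ belonging to that type. These functions lie within distance $2$ of any one of them. A maximal separated set is a net, so we may apply Lemma 5.2 successively with $k=-1,\dots,m-11$. This gives
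$$\ln|\mathcal N|\le C\sum_{k\le m}4^{-k}\lambda_k^2,\tag{5.12}$$
where the $\lambda_k$ may be taken from any pair of the type.

Give each point $a$ of this net the length
$$\ell(a):=\ln|\mathcal N|+\ln(\text{number of }m\text{-types})+m.$$
Points of different nets are counted separately. Add the zero function with length $1$. Then $\sum_ae^{-\ell(a)}\le1$. Hence, with probability at least $1-2e^{-t}$,
$$|\mathbb X(a-a')|\le\|a-a'\|\sqrt{2(\ell(a)+\ell(a')+t)}\quad\text{for all }a,a'.$$

Given a pair $(f,\phi)$, let $a_{10}:=0$. For $m\ge11$ let $a_m$ be a point nearest to $\phi^*(f)$ in the net of its $m$-type. By (5.7), $\|\phi(f)-a_m\|\le C2^{-m}$. On the above event, (5.12) and (5.4) give
$$|\mathbb X(\phi(f))|\le C\sum_{m\ge10}2^{-m}\sqrt{\ell(a_m)+t}\le C\Big(\sum_k4^{-k}\lambda_k+1+\sqrt t\Big)\le C(J+\sqrt t).$$
Here we used $\sum_m2^{-m}\sqrt{m2^m}<\infty$ and $J\ge\sqrt{\ln2}$. Integrating the tail bound proves the theorem. $\square$

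### 5.3 Proof of Theorem 2.2

By translating $G$ and passing to $G/b$ and $\rho(b\,\cdot)/b$, we may assume that $b=1$ and $0\le G\le1$. We may also assume that $\Theta$ is countable. Write $\Lambda,\sigma,J$ for $\Lambda_1(\rho),\sigma_1(\rho),J_1(G)$. We first estimate
$$\Delta_n:=\sup_\theta\big|\mathcal R(\hat F_{n,\theta})-\mathcal R(\hat F_{2n,\theta})\big|.$$

Exchange $Z_i$ and $Z_{n+i}$ according to independent random signs $\epsilon_i$. This does not change the law of $\Delta_n$. Condition on the original sample, and let $\mu$ be uniform on $S=\{1,\dots,2n\}$. After multiplication by $\sqrt n$, the difference of the two empirical measures is
$$\mathbb X(u):=\frac1{2\sqrt n}\sum_{i=1}^n\epsilon_i\big(u(i)-u(n+i)\big).$$
The squares of the coefficients add up to at most $\operatorname{Var}_\mu(u)$. By Hoeffding's inequality, Theorem 2.6 applies to the restriction $\mathbb F$ of $\mathbb F^\Theta$ to the sample. Therefore
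$$V:=\sup\big\{|\mathbb X(\phi(f))|:f\in\mathbb F,\ \phi\in\mathcal K,\ \Lambda(\phi,\mu^f)\le\Lambda,\ \operatorname{Var}_\mu\phi(f)\le\sigma^2\big\}$$
has conditional mean at most $C\Lambda J$. It is a convex and $\sigma$-Lipschitz function of the signs. Such a function exceeds its mean by more than $\sigma\sqrt{8t}$ with probability at most $e^{-t}$ [6, Theorem 6.10].

We claim that $\sqrt n\,\Delta_n\le CV$. First note the following comparison. If two laws satisfy $F\le K\tilde F$ and $\tilde F\le KF$ as measures, then their functions $\Gamma_w$ differ by a factor of at most $1+2\ln K$. Consequently
$$\Lambda(\phi,F)\le\sqrt{K(1+2\ln K)}\,\Lambda(\phi,\tilde F),\qquad\operatorname{Var}_F\phi\le K\operatorname{Var}_{\tilde F}\phi.\tag{5.13}$$

Fix $f\in\mathbb F$. Let $F:=\mu^f$, let $\hat F\le2F$ be the law of $f$ on the first half of the exchanged sample, and put $F_s:=(1-s)F+s\hat F$. Fix $s_1<1$. For $s\le s_1$ and small $\chi$,
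$$\tfrac12(1-s)F\le F_s+\chi\le3F.$$
If $F_s+\chi$ is regular, (5.13) shows that $c(1-s)^{3/4}\phi_{F_s+\chi}$ meets the constraints in the definition of $V$. So (5.1), applied to the segment from $F$ to $F_{s_1}$, gives
$$\sqrt n\,|\mathcal R(F_{s_1}+\chi)-\mathcal R(F+\chi)|\le CV\int_0^1(1-s)^{-3/4}ds.$$
Let $\chi\to0$ and then $s_1\to1$, using (R). The claim follows.

We have shown that $\mathbb P(\sqrt n\,\Delta_n>C(\Lambda J+\sigma\sqrt t))\le e^{-t}$. By the Glivenko–Cantelli theorem and (R), almost surely $\mathcal R(\hat F_{n,\theta})\to\mathcal R(F_\theta)$ for every $\theta$. Hence
$$D_n\le\sum_{i\ge0}\Delta_{2^in}\quad\text{almost surely}.$$
Apply the bound to the $i$-th term with $t+i+1$ in place of $t$, and sum. Since $\sigma\le\Lambda\le C\Lambda J$, the theorem follows. $\square$

### 5.4 Proofs of Theorems 2.3 and 2.4

Put $M_l:=2^{2^l}$ for $l\ge0$. An *exchange scheme* consists of a regular law $F$ on $[0,b]$, a number $0<w\le b$, and finitely many finite measures $\nu_0,\dots,\nu_q$ on the pairs $(x,y)$ of atoms of $F$ with $|x-y|\le w$. Their marginals $\nu_l^1,\nu_l^2$ are required to satisfy
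$$\sum_l\big(\nu_l^1+(M_l-1)\nu_l^2\big)\le F.\tag{5.14}$$
The *value* of the scheme is
$$B:=\frac1w\sum_l2^{l/2}\omega_l,\qquad\text{where }\ \omega_l:=\|\phi_F(x)-\phi_F(y)\|_{L^2(\nu_l)}.$$

**Lemma 5.3** *Let $B^*$ be the supremum of the values of all exchange schemes. Then $\Lambda_b(\rho)\le CB^*$.*

**Proof** Fix a regular law $F=\sum_{i=0}^Np_i\delta_{t_i}$ on $[0,b]$. Let $Y\sim F$, $\phi:=\phi_F$ and $\psi_i:=\psi(t_i)$.

*Step 1: $\|\psi(Y)\|_2\le9B^*$.* We may assume that $V:=\sum_ip_i\psi_i^2>0$. The signed measure
$$\xi:=\sum_{i\ge1}\frac{p_i\psi_i}{t_i-t_{i-1}}\,(\delta_{t_i}-\delta_{t_{i-1}})$$
satisfies $\int\phi\,d\xi=V$. Choose $s>0$ so small that $F+s\xi\ge F/2$ and $\mathcal R(F+s\xi)-\mathcal R(F)>sV/2$.

Let the linear map $\Pi$ replace $\delta_{t_i}$ with $\frac12(\delta_{t_i}+\delta_{t_i-w})$ for $i\ge1$. Take $w$ smaller than all gaps $t_i-t_{i-1}$, and so small that still
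$$\mathcal R(\Pi F+s\Pi\xi)-\mathcal R(\Pi F)>sV/2.$$
By (5.1), there is a regular law $\tilde F$ near the segment between these two laws with $\int\phi_{\tilde F}\,d\Pi\xi\ge V/2$. We may take it to have mass at least $p_i/5$ at $t_i$ and at $t_i-w$, for each $i\ge1$.

Let $\tilde\psi_i$ be the slope of $\phi_{\tilde F}$ on $[t_i-w,t_i]$. By convexity,
$$\phi_{\tilde F}(t_i)-\phi_{\tilde F}(t_{i-1}-w)\le2(t_i-t_{i-1})\tilde\psi_i.$$
Hence $V/2\le2\sum_{i\ge1}p_i\psi_i\tilde\psi_i$, and the Cauchy–Schwarz inequality gives $\sum_{i\ge1}p_i\tilde\psi_i^2\ge V/16$. The law $\tilde F$, together with the single measure $\nu_0:=\sum_{i\ge1}\frac{p_i}5\delta_{(t_i,t_i-w)}$, is thus a scheme of value at least $\sqrt V/9$.

*Step 2: the full integral.* In (2.2) it suffices to consider $w\le b$. Write $Y=Q(O)$, where $O$ is uniform on $(0,1]$ and $Q(z):=\max\{t:\beta(t)\ge z\}$. Then $O\le\beta(Y)$.

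On the event $A_l:=\{2^{l+2}\le\Gamma_w(Y)<2^{l+3}\}$ we have $M_l^2O\le\beta(Y-w)$. So $Y_l:=Q(M_l^2O)$ is defined on $A_l$ and lies in $[Y-w,Y]$. Let $\nu_l$ be one half of the law of $(Y,Y_l)$ restricted to $A_l$. Then
$$\sum_l\nu_l^1\le F/2,\qquad\nu_l^2\le F/(2M_l^2).$$
Since $\sum_l1/M_l<1$, these measures form a scheme.

On $A_l$ we have $U_w(Y)\le\phi(Y)-\phi(Y_l)+w\psi(Y_l)$. Therefore
$$\|U_w(Y)\mathbf 1_{A_l}\|_2\le\sqrt2\,\omega_l+w\|\psi(Y)\|_2/M_l.$$
The integral in (2.2) is at most $2\|U_w(Y)\|_2+\sum_l2^{(l+3)/2}\|U_w(Y)\mathbf 1_{A_l}\|_2$. By Step 1 this is at most $CwB^*$. $\square$

**The program of a scheme.** Fix a scheme and $d\in\mathbb N$, and write $\phi=\phi_F$. Take a rooted tree with levels $0,\dots,q$ below the root. Level $l$ has $M_l$ vertices, and all vertices of one level have equally many children. Trees with this growth are classical in lower bounds for Gaussian processes (compare [14, Chapter 12]).

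A decision $\theta=(\theta_1,\dots,\theta_d)$ is a list of $d$ leaves. We write $\theta_i|l$ for the vertex of level $l$ on the path to $\theta_i$. The law $P$ of $Z$ is carried by finitely many points, which we may place on the real line. They are of two kinds.

- A *tree point* $(i,a,x,y)$, with $i\le d$ and $a$ a vertex of level $l$, has probability $\nu_l(\{(x,y)\})/d$. Its cost is $x$ if $a=\theta_i|l$, and $y$ otherwise.
- For each atom $t$ of $F$ there is a *passive point*, whose cost is $t$ for every decision. Its probability is the slack of (5.14) at $t$.

Outside these points we put $G:=0$. By construction $F_\theta=F$ for every $\theta$.

Let $A_\theta$ be the set of tree points with $a=\theta_i|l$. Then $G(\theta,\cdot)$ is a fixed function plus $(x-y)\mathbf 1_{A_\theta}$. Two tree points with the same $i$ cannot be shattered by the sets $A_\theta$. Indeed, either no path contains both vertices, or every path through one of them contains the other. So these sets have VC dimension at most $d$.

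The indicators of such a class have $L^2(Q)$-covering numbers at most $(C/\varepsilon)^{Cd}$ for $0<\varepsilon<1$, uniformly in $Q$ [20, Theorem 2.6.4]. Since $|x-y|\le w$, we get
$$J_b(G)\le b+Cw\sqrt d.\tag{5.15}$$

Let $\varphi_{i,a}$ equal $\phi(x)-\phi(y)$ at the points $(i,a,x,y)$, and zero elsewhere. These functions have disjoint supports, and $\|\varphi_{i,a}\|_{L^2(P)}=\omega_l/\sqrt d$ if $a$ has level $l$. Up to a function that does not depend on $\theta$,
$$\phi(G(\theta,\cdot))=\sum_{i,l}\varphi_{i,\theta_i|l}.\tag{5.16}$$

Since $F$ is regular, the finite dimensional delta method applies. It shows that $\sqrt n(v-\hat v_n)$ converges in law to $\max_\theta\mathbb G_\theta$, where $\mathbb G$ is centred Gaussian with the covariances of the variables $\phi(G(\theta,Z))$.

Represent $\mathbb G$ through an isonormal process on $L^2(P)$. All variables $\phi(G(\theta,Z))$ have the same mean. So by (5.16), $\mathbb G_\theta$ is a centred variable not depending on $\theta$ plus $\sum_{i,l}N_{i,\theta_i|l}$. Here the $N_{i,a}$ are independent and normal, with variance $\omega_l^2/d$ at level $l$.

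Choose each path greedily, level by level. At level $l$ this maximizes over at least $2\vee2^{2^{l-1}}$ new independent variables. Therefore
$$\mathbb E\max_\theta\mathbb G_\theta\ge c\sqrt d\sum_l2^{l/2}\omega_l=c\,w\sqrt d\,B.\tag{5.17}$$

**Proof of Theorem 2.3** By Lemma 5.3 there is a scheme with $B\ge cL$. Take $d:=\lceil J^2/w^2\rceil$. Then (5.15) gives $J_b(G)\le CJ$. Statement 1) follows from (5.17) and Fatou's lemma.

For 2) we plant paths and use a second moment argument, as is done for path detection in [2]. Let $e_{i,a}$ be $\varphi_{i,a}$ normalized in $L^2(P)$, or zero if its norm vanishes. For a small constant $c_0>0$, a leaf $\alpha$ and a decision $\theta$, put
$$k_{i,\alpha}:=\sum_l\sqrt{c_02^l}\,\big(e_{i,\alpha|l}-Pe_{i,\alpha|l}\big),\qquad P_\theta:=\Big(1-n^{-1/2}\sum_ik_{i,\theta_i}\Big)P.$$
For large $n$, the $P_\theta$ are laws with the same support as $P$. By regularity of $F$ and (5.16), the risk of $\vartheta$ under $P_\theta$ exceeds the risk of $\theta$ by
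$$\frac1{\sqrt{nd}}\sum_{i,l}\sqrt{c_02^l}\;\omega_l\,\mathbf 1\{\vartheta_i|l\ne\theta_i|l\}+o(n^{-1/2}).\tag{5.18}$$
Draw $\theta$ uniformly. In view of (5.18), it suffices to show that, asymptotically, no rule identifies $\theta_i|l$ with probability above $3/4$.

Fix $i$, $l$ and the other coordinates of $\theta$. Let $P_0$ be the law obtained by omitting the $i$-th term, and let $\mathbb E_0$ refer to $P_0^n$. Let $\mathcal L_\alpha$ be the density of $P_\theta^n$ with respect to $P_0^n$ when $\theta_i=\alpha$. Then
$$\mathbb E_0[\mathcal L_\alpha\mathcal L_{\alpha'}]=\Big(1+\frac1n\int\frac{k_{i,\alpha}k_{i,\alpha'}}{dP_0/dP}\,dP\Big)^n\longrightarrow\exp\Big(\int k_{i,\alpha}k_{i,\alpha'}\,dP\Big).$$
The means $Pe_{i,a}$ depend only on the level of $a$, so the centring can only decrease the last integral. If the two paths agree exactly up to level $j$, the limit is thus at most $\exp(c_02^{j+1})=M_j^{\delta}$, where $\delta:=2c_0/\ln2$.

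For a vertex $a$ of level $l$, let $\mathcal L_a$ be the average of $\mathcal L_\alpha$ over the leaves below $a$. Two independent uniform leaves below $a$ agree up to level $j\ge l$ with probability $M_l/M_j$. Hence, for a sufficiently small universal $c_0$,
$$\limsup_{n\to\infty}\mathbb E_0[\mathcal L_a^2]\le1+M_l\sum_{j\ge0}\frac{M_j^\delta-1}{M_j}\le1+\frac{M_l}{16}.$$
By the Cauchy–Schwarz inequality, any guess $\hat a$ is correct with probability
$$\frac1{M_l}\sum_a\mathbb E_0\big[\mathcal L_a\mathbf 1\{\hat a=a\}\big]\le\Big(\frac{\max_a\mathbb E_0[\mathcal L_a^2]}{M_l}\Big)^{1/2}\le\frac34+o(1).$$
So the average of (5.18) is at least $c\,w\sqrt d\,B/\sqrt n\ge cLJ/\sqrt n$ for large $n$. $\square$

**Proof of Theorem 2.4** Theorem 2.2 shows that 2) implies 1).

Suppose that $\Lambda_b(\rho)=\infty$. By Lemma 5.3, for each $k\ge1$ there is a scheme of value at least $16^k$, with law $F_k$ and width $w_k$. Multiply its measures $\nu_l$ by $2^{-k}$. The new scheme has value at least $4^k$, and its tree points have total probability at most $2^{-k}$. Form its program with
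$$d_k:=1\vee\lfloor4^{-k}w_k^{-2}\rfloor.$$
Then $w_k\sqrt{d_k}\ge2^{-k-1}$ for all $k$, and $w_k\sqrt{d_k}\le2^{-k}$ whenever $d_k\ge2$.

We realize all these programs on $[0,1]$ with Lebesgue measure. The tree points of the $k$-th program become subintervals that fill an interval $R_k\subseteq(2^{-k},2^{1-k}]$. Its passive points fill the rest of $[0,1]$, in increasing order of their costs. The intervals $R_k$ are disjoint, so $x$ and $y$ become bounded functions on $[0,1]$ that do not depend on $k$.

Let $\Theta$ be the disjoint union of the decision sets, identified with a countable compact subset of $\mathbb R$. Subtract $\mathcal R(F_k)$ from the costs of the $k$-th program. For its decisions we then have
$$G(\theta,\cdot)=m_k\mathbf 1_{[0,1]\setminus R_k}+y\mathbf 1_{R_k}-\mathcal R(F_k)+(x-y)\mathbf 1_{A_\theta},$$
with a nondecreasing function $m_k:[0,1]\to[0,b]$.

We check that this program is admissible. Nondecreasing functions with values in $[0,b]$ have uniform entropy at most $Cb/\varepsilon$ [20, Theorem 2.7.5], and intervals form a VC class. Finiteness of the entropy integral is preserved under sums and products of bounded classes, so only the last term needs attention.

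The sets $A_\theta$ from all programs with $d_k=1$ together have VC dimension at most one, because the $R_k$ are disjoint. For $d_k\ge2$, the last terms of the $k$-th program are covered at radius $\varepsilon\ge w_k$ by the zero function. At smaller radii they are covered by $(Cw_k/\varepsilon)^{Cd_k}$ balls. Their union over $k$ thus has entropy integral at most $Cb+C\sum_{d_k\ge2}w_k\sqrt{d_k}<\infty$.

Every decision has risk zero, so $v=0$. Restricting the infimum in (1.2) to the $k$-th program gives
$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n(v-\hat v_n)>T\big)\ge\mathbb P\big(\max_\theta\mathbb G_\theta^{(k)}>T\big).$$
By (5.17), the maximum has mean at least $c2^k$. Choose $k$ such that this exceeds $3T$.

The variables $\mathbb G_\theta^{(k)}$ have a common variance. If it is at least $T^2$, a single one of them exceeds $T$ with probability above $1/10$. Otherwise the maximum has variance at most $T^2$, by the Gaussian Poincaré inequality. Chebyshev's inequality then gives probability at least $3/4$. This proves the last assertion of the theorem, so 1) fails. $\square$

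### 5.5 Proofs of Proposition 2.7 and of the results from Sections 3 and 4

We shall use the elementary estimate
$$\int_0^\infty\sqrt{\tau\wedge e^{1-s^2}}\,ds\le C\sqrt{\tau\ln(e/\tau)}\qquad(0<\tau\le1).\tag{5.19}$$
For lower bounds, let $R(u)$ be the risk of a Bernoulli variable with mean $u\in(0,1)$. Taking $w=1$ in (2.2) gives
$$\Lambda_1(\rho)\ge R'(u)\sqrt{u\ln(e/u)}\quad\text{whenever }R'(u)\text{ exists}.\tag{5.20}$$

**Proof of Proposition 2.7** Let $F=\sum_ip_i\delta_{t_i}$ be a regular law on $[0,b]$, and let $Y\sim F$. Let $z\ge0$ be a function on its atoms with $z(t_0)=0$. For small $\varepsilon>0$ and each $i\ge1$, move the mass $\varepsilon p_iz(t_i)/(t_i-t_{i-1})$ from $t_i$ to $t_{i-1}$. The resulting law dominates that of $Y-\varepsilon z(Y)$ in the convex order. Hence
$$\rho(Y)-\varepsilon\,\mathbb E[z(Y)\psi(Y)]+o(\varepsilon)\ge\rho(Y-\varepsilon z(Y))\ge\rho(Y)-\varepsilon K\|z(Y)\|_p.$$
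By duality, $\|\psi(Y)\|_q\le K$ for the conjugate exponent $q$. Thus $\|\psi(Y)\mathbf 1_A\|_2\le K\,\mathbb P(A)^{1/p-1/2}$, and (2.4) gives the first claim.

Since $\rho$ is $1$-Lipschitz on $L^\infty$, the same argument gives $\mathbb E\psi(Y)\le1$. For $p=1$ we therefore have $\|\psi(Y)\mathbf 1_A\|_2\le K\sqrt{K^{-1}\wedge\mathbb P(A)}$. The second claim follows from (2.4) and (5.19). $\square$

**Proof of Theorem 3.1** Here $R(u)=u+a(1-u)u^{1/p}$, so
$$R'(u)=1+\frac ap\,u^{1/p-1}\big(1-(p+1)u\big).$$
For $p\ge2$, letting $u\to0$ in (5.20) shows that the index is infinite.

For $p<2$, the choices $u=1/6$ and $u=e^{-1/(2-p)}/6$ give the lower bound in 1). For the upper bound, write $\rho_{p,a}=(1-a)\mathbb E+a\rho_{p,1}$. Influence functions combine in the same way, and (2.2) is sublinear in $\phi$. It remains to apply Proposition 2.7 to the expectation and to $\rho_{p,1}$, which is $3$-Lipschitz on $L^p$.

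Now let $p\ge2$ and $0<\tau\le1$, and define
$$\rho^\tau(X):=\mathbb E[X]+a\big(\|(X-\mathbb E[X])^+\|_p^p+\tau\big)^{1/p}-a\tau^{1/p}.$$
The function $x\mapsto(x^p+\tau)^{1/p}$ is convex on $[0,\infty)$, with slopes in $[0,1]$. So $\rho^\tau$ is a supremum of functionals $\rho_{p,a'}$ minus constants, with $0\le a'\le a$. It is therefore a convex risk measure. It satisfies (R) and $|\rho^\tau-\rho_{p,a}|\le a\tau^{1/p}$.

Let $Y$ have a regular law on $[0,1]$, and put $q:=p/(p-1)\le2$. Differentiation shows that the influence function of $\rho^\tau$ satisfies $\psi(Y)\le1+a\zeta$, where
$$\zeta:=\frac{((Y-\mathbb EY)^+)^{p-1}}{\big(\|(Y-\mathbb EY)^+\|_p^p+\tau\big)^{1/q}}.$$
We have $\mathbb E\zeta^q\le1$ and $\zeta\le\tau^{-1/q}$. Hence $\|\zeta\mathbf 1_A\|_2\le\tau^{-1/q}\sqrt{\tau\wedge\mathbb P(A)}$. By (2.4) and (5.19),
$$\Lambda_1(\rho^\tau)\le C+Ca\,\tau^{1/p-1/2}\sqrt{\ln(e/\tau)}.$$
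Apply Theorem 2.2 to $\rho^\tau$ with $\tau:=(J^2/n)\ln(en/J^2)$. Since $J^2\ln(e/\tau)/n\le\tau$, statement 2) follows. $\square$

**Proof of Corollary 4.1** If $0\le X\le b$, then $x\mapsto\Phi^*(X+x)-x$ is nondecreasing for $x\ge x_1$. So the infimum defining $\rho^\Phi(X)$ may be restricted to $x\le x_1$. Consequently $\rho^\Phi$ is $K$-Lipschitz in the $L^1$-norm on such variables, and $K\ge1$. As $b$ is arbitrary, this gives (R). Proposition 2.7 now yields the upper bounds.

For $\mathrm{AVaR}_\alpha$ we have $K=1/(1-\alpha)$, and $R(u)=u/(1-\alpha)$ for $u<1-\alpha$. The lower bound is (5.20) with $u=(1-\alpha)/2$. $\square$

**Proof of Theorem 4.2** A law with atoms $t_0<\dots<t_N$ has risk $t_0+\sum_{i\ge1}(t_i-t_{i-1})g(\beta(t_i))$. It is regular if and only if $g$ is differentiable at $\beta(t_1),\dots,\beta(t_N)$. In that case $\psi(t_i)=g'(\beta(t_i))$ for $i\ge1$.

Given a ladder, take $w:=b/N$, $t_i:=iw$ and $\beta(t_i):=u_i$. For $i\ge1$ the atom $t_i$ has mass at least $u_i/2$. Moreover $U_w(t_i)=wg'(u_i)$ and $\Gamma_w(t_i)=1+\ln(u_{i-1}/u_i)$. This shows $\Lambda_b(\rho_g)\ge\kappa(g)/\sqrt2$.

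For the converse, fix a regular law and $w>0$. Ladders with all ratios $u_{i-1}/u_i$ in $[3,4]$ show that
$$\|\psi(Y)\|_2^2\le\int_0^1g'(u)^2du\le3\kappa(g)^2.$$
For $r\in\mathbb Z$ and $l\ge1$, let $A_{r,l}$ be the set of atoms $t\in(rw,(r+1)w]$ with
$$2^l\le\ln\frac{\beta((r-1)w)}{\beta(t)}<2^{l+1}.$$
Let $a_{r,l}$ be the maximum of $\sqrt{\beta(t)}\,g'(\beta(t))$ over $A_{r,l}$, or zero if this set is empty. By Minkowski's inequality,
$$\|U_w(Y)\mathbf 1\{Y\in A_{r,l}\}\|_2\le\int_{(r-1)w}^{(r+1)w}\psi(s)\sqrt{\mathbb P(Y\ge s,\,Y\in A_{r,l})}\,ds\le2w\,a_{r,l}.$$
In the last step, the integrand is bounded through the smallest element of $A_{r,l}$ that is at least $s$. We have $\Gamma_w<2^{l+2}$ on $A_{r,l}$, and $\Gamma_w<3$ at all remaining atoms. So the expression under the supremum in (2.2) is at most
$$C\kappa(g)+C\sum_{l\ge1}2^{l/2}\Big(\sum_ra_{r,l}^2\Big)^{1/2}.\tag{5.21}$$

Fix the parities of $r$ and $l$. List the maximizing atoms of the corresponding sets $A_{r,l}$ in increasing order, and let $u_1,u_2,\dots$ be their values of $\beta$. Suppose that $u_i$ comes from $A_{r,l}$. Then either $u_{i-1}$ comes from $A_{r,l'}$ with $l'\le l-2$, or $u_{i-1}\ge\beta((r-1)w)$. In both cases $\ln(u_{i-1}/u_i)\ge2^{l-1}$.

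Hence $(u_i)$ is a ladder. Split its integral in (4.1) over the intervals $(2^{(l-2)/2},2^{(l-1)/2})$. This shows that the part of the sum in (5.21) with the chosen parities is at most $C\kappa(g)$. Adding the four parts completes the proof. $\square$
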